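\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal S}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\dH}{d_{\mathrm{Ham}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}

\title{A Mixing Condition for Spin Systems\\
to be Lipschitz Images of Product Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a counterpart of Caffarelli's contraction theorem for the Hamming
metric. Consider a finite-alphabet spin system on an $n$-vertex graph of
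bounded degree, whose nonzero weights are bounded above and below and whose
hard constraints, if any, are permissive. Suppose that an order-free version
of the $\eta$-mixing matrix has bounded row and column sums. We show that the
Gibbs measure is exactly the image of Lebesgue measure on $[0,1]^n$ under a
map for which changing one input never changes more than $L$ spins, with $L$
independent of $n$. The map can be made Lipschitz in the boundary condition as
well, and in this form the mixing condition is also necessary on graphs of
subexponential growth. For the zero-field Ising ferromagnet, such maps exist
on the boxes of $\ZZ^d$, $d\ge2$, if and only if $\beta<\beta_c$, and on all
graphs of degree at most $D\ge3$ if and only if $(D-1)\tanh\beta<1$.
\end{abstract}

\section{Introduction}
\subsection{Background}
There are two ways to show that a high-dimensional measure is concentrated.
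One may estimate the deviations of Lipschitz functions directly, or one may
exhibit the measure as a Lipschitz image of another that is already
understood. The second way gives more, since every inequality for Lipschitz
maps, with values in any space, is inherited at once. Its model is
Caffarelli's theorem \cite{caf}: a measure that is more log-concave than the
Gaussian is the image of the Gaussian under a contraction. Other Lipschitz
transports from Gaussian measures were found by Kim and Milman \cite{km} and
by Mikulincer and Shenfeld \cite{ms}.

For dependent variables under the Hamming metric, the first way has prevailed.
McDiarmid's inequality for product measures \cite{mcd} was extended to
contracting Markov chains by Marton \cite{marton}, and concentration for more
general processes and random fields was proved in \cite{samson,kr,cckr}.
Kontorovich \cite{k06} isolated a condition, $\eta$-mixing, under which the
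martingale method produces a normal L\'evy family. He also pointed out that
this condition is sensitive to the order in which the variables are listed.

The resulting bounds have the same form as McDiarmid's. This suggests asking
whether a mixing measure is in fact a Lipschitz function of independent
variables. Given a measure $\P$ on $\X^n$, is there a map $F:[0,1]^n\to\X^n$
that carries Lebesgue measure to $\P$ and satisfies
\begin{equation}\label{eq:goal}
\dH(F(\xi),F(\xi'))\le L\,\dH(\xi,\xi')\qquad\text{for all }\xi,\xi',
\end{equation}
with $L$ independent of $n$?

The usual exact samplers do not have this property. In sequential sampling or
coupling from the past, a change of one input may affect few outputs on
average, but it can start an arbitrarily long cascade. A map of finite range
has no such cascades, but it cannot produce correlations at all distances.

In this paper we answer the question for spin systems with a finite alphabet,
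bounded degree, bounded weights and permissive constraints (see
\S\ref{sec:not}). Our main result, Theorem~\ref{thm:main}, says that $F$
exists whenever an order-free version of the $\eta$-mixing matrix has bounded
row and column sums. Moreover, one map serves all boundary conditions on a
given set and is Lipschitz in them too. Theorem~\ref{thm:iff} shows that, on
graphs of subexponential growth, this joint conclusion is equivalent to the
mixing hypothesis. For the zero-field Ising ferromagnet on boxes of $\ZZ^d$,
or on vertex-transitive graphs of bounded degree, we find that being a normal
L\'evy family is equivalent to (\ref{eq:goal}). On the other hand,
$\eta$-mixing in a single order does not by itself control $L$
(Proposition~\ref{prop:counter}).

The closest earlier work that we know is of two kinds. Lipschitz transports
onto particular discrete measures have been constructed: onto the uniform
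measure on a Hamming ball of half volume by Benjamini, Cohen and Shinkar
\cite{bcs}, and onto ultra-log-concave measures on the integers by
L\'opez-Rivera and Shenfeld \cite{ls}. Gibbs measures have been represented as
finitary codings of independent variables by van den Berg and Steif
\cite{vdbs}, and Chazottes, Gallo and Takahashi \cite{cgt} derive
concentration from moment bounds on the coding volume. Such codings give
control on average, whereas (\ref{eq:goal}) concerns every pair of inputs. We
are not aware of an earlier proof of (\ref{eq:goal}) even for finite Markov
chains with positive transitions.

Our proof borrows several classical devices. We sample sparse sets of sites in
turn, as in the decimation of Olivieri and Picco \cite{op}. We write
conditional probabilities as sums of local functions, in the spirit of Kalikow
\cite{kal}, using an identity modelled on Simon's inequality \cite{simon}. We
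also use Shearer's extremal measure for the Lov\'asz local lemma
\cite{shearer,ss}. The new step is to realize the resulting expansion
\emph{exactly} by a random family of disjoint polymers, each of which alters
at most one spin, in such a way that one input affects boundedly many
polymers.

\subsection{Paper outline}
Spin systems and our notation are introduced in \S\ref{sec:not}, and Lipschitz
images in \S\ref{sec:levy}. In \S\ref{sec:mix} we define the mixing condition,
compare it with $\eta$-mixing, and use it to expand conditional probabilities.
The sampler is built in \S\ref{sec:sampler}. The main result and its converse
are proved in \S\ref{sec:main}. We treat the Ising model and other examples in
\S\ref{sec:app}, and close in \S\ref{sec:disc} with some limitations and open
questions.

\section{Notation and technicalities}\label{sec:not}
On any product set, $\dH$ counts the coordinates in which two points differ.
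Lipschitz conditions on product sets always refer to $\dH$.

Let $V$ be the vertex set of a finite graph of degree at most $D$, and put
$n=|V|$. Elements of $V$ are called \emph{sites}, and $\dist$ is the graph
distance. A ball of radius $r$ has at most $N_r=1+D+\dots+D^r$ sites. The
alphabet $\X$ has $q$ letters, one of which is denoted $o$. We write
$x^{v\gets c}$ for the configuration $x$ with its $v$th coordinate replaced by
$c$.

A \emph{spin system with parameters $(D,q,b)$}, where $0<b\le1$, is a family
of weights
\[
\psi_A:\X^A\to\{0\}\cup[b,1]
\]
indexed by the nonempty cliques $A$ of the graph. We always require it to be
\emph{permissive}: for every $x\in\X^V$ and $v\in V$ there is a letter $c$
with $\psi_A(x^{v\gets c})>0$ for all $A\ni v$. Passing from $x$ to
$x^{v\gets c}$ is called \emph{repairing} $v$. Positive weights are
permissive, as are the hard-core model and proper colorings with $q>D$.

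For $\La\subset V$ and $x\in\X^\La$, define a probability measure on
$\X^{V\setminus\La}$ by
\[
\P^{\La,x}(y)\;\propto\;\prod_{A\not\subset\La}\psi_A(x,y).
\]
Sites outside $\La$ are \emph{free}. Repairing the free sites one after
another produces a configuration of positive weight, so $\P^{\La,x}$ is
defined for every $x$, feasible or not. The Gibbs measure $\P$ is the case
$\La=\emptyset$. We write $X$ for the random configuration. For $v\notin\La$
we define a function on $\X^V$ by
\[
p_v^\La(x)=\P^{\La,x_\La}\{X_v=x_v\}.
\]

\begin{lem}\label{lem:basic}
Let $v\notin\La$ and $b_0=q^{-D-1}b^{(D+1)2^D}$.
\begin{itemize}
\item[(a)] Conditioning $\P^{\La,x}$ on an event $\{X_\Sigma=z\}$ of positive
probability gives $\P^{\La\cup\Sigma,(x,z)}$.
\item[(b)] If $j\in\La$ and every path from $j$ to $v$ meets
$\La\setminus\{j\}$, then $p_v^\La$ does not depend on $x_j$.
\item[(c)] If $\psi_A(x)=0$ for some $A$ with $v\in A\subset\La\cup\{v\}$,
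then $p_v^\La(x)=0$. Otherwise $p_v^\La(x)\ge b_0$.
\end{itemize}
\end{lem}
\begin{proof}
Only the lower bound in (c) is not immediate from the product form. Take any
configuration of positive weight, give $v$ the letter $x_v$, and repair the
free neighbors of $v$ in turn. The result has positive weight. This map is at
most $q^{D+1}$-to-one, and it alters at most $(D+1)2^D$ factors.
\end{proof}

A \emph{plane tree} is a finite rooted tree in which the children of each
vertex are ordered. There are at most $4^k$ plane trees with $k$ edges. A
\emph{tree-walk} in a set with an adjacency relation is a plane tree together
with a map from its vertices to the set, which sends edges to adjacent pairs.
The map need not be injective, and its image is the \emph{range}. The walk is
\emph{from} the image of its root. We write $|T|$ for the number of edges of a
tree or tree-walk $T$.

All maps on $[0,1]^V$ are Borel. We freely split a uniform random variable
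into finitely many independent ones.

\section{L\'evy families and Lipschitz images}\label{sec:levy}
Call a measure on $\X^V$ an \emph{$L$-image} if it is the image of Lebesgue
measure under an $L$-Lipschitz map $[0,1]^V\to\X^V$. Call a spin system
\emph{$L$-representable} if for every $\La\subset V$ there is a map
\[
F_\La:\X^\La\times[0,1]^V\to\X^{V\setminus\La}
\]
such that $F_\La(x,\cdot)$ carries Lebesgue measure to $\P^{\La,x}$ for every
$x$, and
\begin{equation}\label{eq:rep}
\dH\bigl(F_\La(x,\xi),F_\La(x',\xi')\bigr)\le
L\bigl(\dH(x,x')+\dH(\xi,\xi')\bigr)
\end{equation}
for all $x,x',\xi,\xi'$. In particular, $\P$ is then an $L$-image.

Suppose that $\P$ is an $L$-image and $f$ is a $1$-Lipschitz map from $\X^V$
to any metric space. Then $f(X)$ has the law of an $L$-Lipschitz function of
$n$ independent variables. For real $f$, McDiarmid's inequality gives
\[
\P\{|f-\E f|>r\}\le2\exp\bigl(-2r^2/(L^2n)\bigr).
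\]
A family of measures is a \emph{normal L\'evy family} for the normalized
Hamming metric precisely when its real $1$-Lipschitz functions obey a common
bound $c_1\exp(-c_2r^2/n)$ of this kind. Thus, for any family,
\begin{equation}\label{eq:chain}
\text{$L$-images with a common $L$}\ \Longrightarrow\
\text{normal L\'evy}\ \Longrightarrow\ \Var f=O(n),
\end{equation}
the last bound being uniform over real $1$-Lipschitz $f$.

For an example with a different target, let $f$ take values in a Banach space
of Rademacher type $p\in[1,2]$ with constant $T_p$. Ivanisvili, van Handel and
Volberg \cite{ivv} showed that such a space has Enflo type $p$ with constant
at most $\pi T_p/\sqrt2$. Apply this to $f\circ F$ on the discrete cube
spanned by two independent inputs $\xi,\xi'$. We get
\[
\E\nrm{f(X)-\E f(X)}^p\le(\pi T_pL/\sqrt2)^p\,n .
\]
A direct martingale argument would use the stronger assumption of martingale
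type $p$.

\section{Order-free $\eta$-mixing}\label{sec:mix}
\subsection{Definition}
For distinct sites $u,v$, let
\[
\eta_{uv}=\max\nrm{\P^{\La,x}\{X_v\in\cdot\}
-\P^{\La,x'}\{X_v\in\cdot\}}_{\mathrm{TV}}.
\]
The maximum is over all $\La$ containing $u$ but not $v$, and all
$x,x'\in\X^\La$ that differ only at $u$. Total variation is normalized to be
at most $1$. Put
\[
I_{uv}=\max(\eta_{uv},\eta_{vu}),\qquad
H_*=\max_u\sum_{v\ne u}I_{uv}.
\]
Our mixing condition is that $H_*$ be bounded independently of $n$.

\subsection{Connection to $\eta$-mixing}
Enumerate the sites as $1,\dots,n$. The coefficient $\bar\eta_{ij}$ of
\cite{k06} is the largest total variation distance between the laws of
$(X_j,\dots,X_n)$ given two values of $(X_1,\dots,X_i)$ that differ only in
the last coordinate. The $\eta$-mixing condition asks that
$\nrm{\Delta_n}_\infty=\max_i(1+\sum_{j>i}\bar\eta_{ij})$ be bounded. For
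positive weights, $\eta_{uv}$ is the maximum of $\bar\eta_{in}$ over all $i$
and all enumerations that put $u$ in place $i$ and $v$ last.

A bound in a single enumeration gives no control of $L$.

\begin{prop}\label{prop:counter}
For every $n\ge2$ there is a stationary Markov chain on $\{0,1\}$ with
positive transition probabilities and $\nrm{\Delta_n}_\infty\le2$ whose law on
$\{0,1\}^n$ is not an $L$-image for any $L<n$.
\end{prop}
\begin{proof}
Let the chain move from $0$ to $1$ with probability $\eps<1/2$, and from $1$
to $0$ with probability $1/2$. Then $\bar\eta_{ij}\le2^{-(j-i)}$, and
$p=\P\{X_i=1\}\le2\eps$.

Suppose that $F$ realizes this law with $L<n$. The set $A=F^{-1}(1,\dots,1)$
has measure $2^{1-n}p$. Let $A_i$ be the union of the lines in direction $i$
that meet $A$ in positive length. Up to a null set, $A\subset\bigcap_iA_i$. On
$A_i$ we have $F\ne(0,\dots,0)$, so $A_i$ has measure at most $np$. The
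Loomis--Whitney inequality gives $(2^{1-n}p)^{n-1}\le(np)^n$, which is false
for small $\eps$.
\end{proof}

\subsection{Expansion of conditional probabilities}
From here to the end of \S\ref{sec:sampler}, fix a spin system with parameters
$(D,q,b)$ and $H_*\le H$. Set
\[
\kappa=2^{-19},\qquad R=\max(1,\lceil4qH/\kappa\rceil),\qquad
\omega=\frac{\kappa}{2N_R},\qquad \eps(t)=\frac8\omega\,2^{-t/R}.
\]
Let $R_1$ be the least positive integer with $\eps(R_1)\le\omega^2/(8q)$, and
put $\ell=R+R_1$. These numbers depend only on $D,q,H$.

Define a symmetric matrix by
\[
K_{uw}=\omega+2qI_{uw}/R\quad\text{if }1\le\dist(u,w)\le R,
\qquad K_{uw}=0\quad\text{otherwise}.
\]
Its row sums are at most $\kappa$. For tree-walks in $V$, two sites count as
adjacent when $K_{uw}>0$, and $K(T)$ is the product of $K$ over the edges of
$T$.

Finally, let $p_v^{\La,t}$ be the function obtained from $p_v^\La$ by
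substituting $o$ for every coordinate at distance more than $t$ from $v$.

\begin{thm}\label{thm:expand}
For all $\La$, $v\notin\La$ and $t\ge1$ we can write
\[
p_v^\La-p_v^{\La,t}=\sum_Tf_T,\qquad \nrm{f_T}_\infty\le\eps(t)K(T),
\]
where $T$ runs over the tree-walks from $v$, and $f_T$ depends only on the
coordinates within distance $\ell$ of the range of $T$.
\end{thm}

We will first need an identity. Write
$\nabla_{j,a}f(x)=f(x)-f(x^{j\gets a})$. A \emph{difference from $j$ to $v$}
is a function $\nabla_{j,a}p_v^\La$ with $j\in\La$ and $v\notin\La$. Its
absolute value is at most $I_{jv}\le1$.

\begin{lem}\label{lem:sphere}
Let $j\in\La$, $v\notin\La$ and $1\le r<\dist(j,v)$. Let $u_1,\dots,u_m$ be
the free sites at distance $r$ from $j$, and let
$\La_i=\La\cup\{u_1,\dots,u_i\}$. Then
\begin{equation}\label{eq:sphere}
\nabla_{j,a}p_v^\La=\sum_{i=1}^mA_1\cdots A_{i-1}B_i,
\end{equation}
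where
\begin{align*}
(A_if)(x)&=\sum_{c\in\X}p_{u_i}^{\La_{i-1}}(x^{u_i\gets c})\,
f(x^{u_i\gets c}),\\
B_i(x)&=\sum_{c\in\X}
(\nabla_{j,a}p_{u_i}^{\La_{i-1}})(x^{u_i\gets c})\;
(\nabla_{u_i,o}p_v^{\La_i})(x^{j\gets a,\,u_i\gets c}).
\end{align*}
\end{lem}
\begin{proof}
Put $g_i=p_v^{\La_i}$. Lemma~\ref{lem:basic}(a) gives $g_{i-1}=A_ig_i$, and
hence
\[
\nabla_{j,a}g_{i-1}(x)=(A_i\nabla_{j,a}g_i)(x)+
\sum_c(\nabla_{j,a}p_{u_i}^{\La_{i-1}})(x^{u_i\gets c})\,
g_i(x^{j\gets a,\,u_i\gets c}).
\]
The first factors in the last sum add up to zero. We may therefore subtract
$g_i(x^{j\gets a,\,u_i\gets o})$ from the second factors, so the sum equals
$B_i(x)$. Iterate, and note that $\nabla_{j,a}g_m=0$ by
Lemma~\ref{lem:basic}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expand}]
We use power series in commuting variables $(\zeta_v)_{v\in V}$ with
nonnegative summable coefficients. Inequalities between them are
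coefficientwise.

\medskip\noindent\emph{Step 1: the majorants.}
Let $G_v=\sum_TK(T)\zeta^T$, summed over tree-walks from $v$. Here $\zeta^T$
has a factor $\zeta_w$ for each vertex of $T$ located at $w$. Decomposing at
the root gives
\[
G_v=\frac{\zeta_v}{1-\Theta_v},\qquad \Theta_v=\sum_wK_{vw}G_w .
\]
In particular $\zeta_v\le G_v$ and $\Theta_vG_v\le G_v$. Also
$1\le G_v(\mathbf 1)\le\sum_k(4\kappa)^k\le2$. Define
\[
Q_{jv}=\frac4\omega\sum_{k\ge1}2^{-k}\sum_{j=w_0,w_1,\dots,w_k=v}\ 
\prod_{i=0}^kG_{w_i}\prod_{i=1}^kK_{w_{i-1}w_i}.
\]
Separating the first step of the path, we get
\begin{equation}\label{eq:Qrec}
Q_{jv}=\frac2\omega K_{jv}G_jG_v+\frac12G_j\sum_uK_{ju}Q_{uv}.
\end{equation}
By the symmetry of $K$ and $\Theta_wG_w\le G_w$, the sum of the products over
all paths of length $k$ ending at $v$ is at most $G_v$. A path that starts
farther than $t$ from $v$ has $k>t/R$. Therefore
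\begin{equation}\label{eq:Qtail}
\sum_{j:\,\dist(j,v)>t}Q_{jv}\le\eps(t)G_v .
\end{equation}

\medskip\noindent\emph{Step 2: majorization.}
Let $f$ be a function on $\X^V$ and let $Q=\sum_\mu Q_\mu\,\mu$, where $\mu$
runs over monomials. Write $f\prec_kQ$ if $f=\sum_\mu f_\mu$ with
$\nrm{f_\mu}_\infty\le Q_\mu$, and if, whenever $\deg\mu<k$, the function
$f_\mu$ depends only on coordinates within distance $\ell$ of the sites
occurring in $\mu$. Write $f\prec_k^jQ$ if these functions may also depend on
coordinates within distance $\ell$ of $j$.

Both relations respect sums, differences and products, the majorants being
added or multiplied. They persist when $Q$ is increased or a letter is
substituted for a coordinate. The relation $\prec_k^jQ$ is also preserved by
convex combinations whose weights are functions of the coordinates within
distance $\ell$ of $j$. Finally,
\begin{equation}\label{eq:promote}
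f\prec_k^jQ\quad\Longrightarrow\quad f\prec_{k+1}\zeta_jQ .
\end{equation}

We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
f\prec_kQ_{jv}\quad\text{for all $j\neq v$ and every difference $f$ from $j$
to $v$.}
\end{equation}
If (\ref{eq:ind}) holds for some $k$, then replacing the distant coordinates
by $o$ one at a time and using (\ref{eq:Qtail}) gives
\begin{equation}\label{eq:indtail}
p_v^\La-p_v^{\La,t}\prec_k\eps(t)G_v\qquad\text{for all }\La,\ v\notin\La,\
t\ge1.
\end{equation}

\medskip\noindent\emph{Step 3: the case $k=0$.}
The relation $f\prec_0Q$ just says that $\nrm f_\infty\le Q(\mathbf1)$. Let
$\Xi_{jv}$ be the largest supremum norm of a difference from $j$ to $v$, with
$\Xi_{vv}=0$. If $1\le\dist(j,v)\le R$, then $\Xi_{jv}\le1\le K_{jv}/\omega$.
If $\dist(j,v)>R$, averaging (\ref{eq:sphere}) over $r=1,\dots,R$ gives
\[
\Xi_{jv}\le\frac qR\sum_{u:\,1\le\dist(j,u)\le R}I_{ju}\Xi_{uv}
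\le\frac12\sum_uK_{ju}\Xi_{uv}.
\]
Thus $\Xi\le K/\omega+K\Xi/2$ entrywise. Since $K^m\to0$, iteration yields
$\Xi_{jv}\le\frac2\omega\sum_{m\ge1}2^{-m}(K^m)_{jv}\le Q_{jv}(\mathbf1)$.

\medskip\noindent\emph{Step 4: from $k$ to $k+1$.}
Put $\eps=\eps(R_1)$, and let $f$ be a difference from $j$ to $v$.

Suppose first that $\dist(j,v)\le R$. By (\ref{eq:indtail}) with $t=R_1$, we
have $f\prec_k\zeta_v+2\eps G_v\le2G_v$. Hence
$f\prec_{k+1}2\zeta_jG_v\le Q_{jv}$, by (\ref{eq:promote}) and
(\ref{eq:Qrec}).

Suppose next that $\dist(j,v)>R$, and let $U=\{u:1\le\dist(j,u)\le R\}$. In
Lemma~\ref{lem:sphere}, split each $p_{u_i}^{\La_{i-1}}$ into
$p_{u_i}^{\La_{i-1},R_1}$ and a remainder. The first part is a probability
vector in the coordinate $u_i$, and it depends only on coordinates within
distance $\ell$ of $j$. Applying $\nabla_{j,a}$ to it gives a function bounded
by $I_{ju_i}$. The remainder is controlled by (\ref{eq:indtail}).
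Consequently
\[
B_i\prec_k^jq\,(I_{ju_i}+2\eps G_{u_i})\,Q_{u_iv},
\]
and $g\prec_k^jQ$ implies $A_ig\prec_k^j(1+q\eps G_{u_i})Q$. Averaging
(\ref{eq:sphere}) over $r=1,\dots,R$, we obtain
\[
f\prec_k^j\ \prod_{w\in U}(1+q\eps G_w)\ \sum_{u\in U}
\frac qR(I_{ju}+2\eps G_u)\,Q_{uv}.
\]
Since $K_{ju}\ge\omega$ on $U$ and $q\eps\le\omega^2/8$, we have
\[
\prod_{w\in U}(1+q\eps G_w)\le\frac1{1-\Theta_j/2},\qquad
\frac qR(I_{ju}+2\eps G_u)\le\frac{K_{ju}}2\Bigl(1+\frac{\Theta_j}2\Bigr).
\]
Moreover $(1+\Theta_j/2)/(1-\Theta_j/2)\le1/(1-\Theta_j)$. So
(\ref{eq:promote}) and (\ref{eq:Qrec}) give
$f\prec_{k+1}\frac12G_j\sum_uK_{ju}Q_{uv}\le Q_{jv}$. This completes the
induction.

\medskip\noindent\emph{Step 5: the limit.}
We now have (\ref{eq:indtail}) for every $k$. Along a subsequence of $k$, each
term $f_\mu$ of the decomposition converges. By dominated convergence, the
limits form a decomposition in which the locality requirement holds in every
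degree. Divide each $f_\mu$ among the tree-walks with $\zeta^T=\mu$, in
proportion to $K(T)$.
\end{proof}

\section{Sampling a sparse set of sites}\label{sec:sampler}
Let $M=6N_R$, so that $M\omega=3\kappa$. Fix an integer $t>2\ell$, depending
only on $D,q,b,H$, so large that
\begin{equation}\label{eq:t}
\omega^{-2R(\ell+1)/(t-2\ell)}\le2,\qquad
\delta:=2\eps(t)/b_0\le\omega .
\end{equation}
This section is devoted to the following statement.

\begin{thm}\label{thm:round}
Let $\La\subset V$, and let $W\subset V\setminus\La$ have pairwise distances
greater than $t$. There is a map $F:\X^\La\times[0,1]^V\to\X^W$, Lipschitz
with constant $L_0=(2M+1)N_t$, such that for every $x$ the map $F(x,\cdot)$
carries Lebesgue measure to the law of $X_W$ under $\P^{\La,x}$.
\end{thm}

\subsection{Two auxiliary lemmas}
The first lemma shows that a small change of density, on any number of
coordinates, can be produced by altering just one of them.

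\begin{lem}\label{lem:onesite}
Let $\pi=\pi_1\otimes\dots\otimes\pi_m$ be a product measure on $\X^m$. Let
$h$ have $\pi$-mean zero and $\nrm h_\infty\le1/(2m)$. Then some Markov kernel
that changes at most one coordinate carries $\pi$ to $(1+h)\pi$.
\end{lem}
\begin{proof}
Let $h_i$ be the integral of $h$ over the coordinates after the $i$th, and let
$d_i=h_i-h_{i-1}$. Then $d_i$ has mean zero in the $i$th coordinate, and
$|md_i|\le1$. Choose $i$ uniformly and resample $y_i$ from the law
$\pi_i(c)(1+md_i(y_1,\dots,y_{i-1},c))$. The result has density
$\frac1m\sum_i(1+md_i)=1+h$.
\end{proof}

The second lemma is an instance of Shearer's construction \cite{shearer,ss}.
Let $J$ be a set with at most $M$ elements. A \emph{tile} in $J$ is a plane
tree $g$ whose vertices are distinct elements of $J$; a single vertex is
allowed. Give it the weight
\[
\lambda(g)=\tfrac1{16}(16M)^{-|g|}.
\]
A \emph{packing} is a set of vertex-disjoint tiles. The weight $\lambda$ of
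any set of tiles is the product of their weights.

\begin{lem}\label{lem:shearer}
There is a random packing of $J$ that contains each given packing $\mathcal F$
with probability exactly $\lambda(\mathcal F)$.
\end{lem}
\begin{proof}
For $A\subset J$, let $Z(A)=\sum(-1)^{\#\mathcal F}\lambda(\mathcal F)$,
summed over the packings of $A$. We claim that
$Z(A)\ge\frac12Z(A\setminus\{a\})>0$ for $a\in A$. We have
\[
Z(A)=Z(A\setminus\{a\})-\sum_{g:\ a\in g\subset A}\lambda(g)Z(A\setminus g),
\]
and, by induction on $|A|$, $Z(A\setminus g)\le2^{|g|}Z(A\setminus\{a\})$. At
most $(k+1)4^kM^k$ tiles with $k$ edges contain $a$. So
$\sum_{g\ni a}2^{|g|}\lambda(g)\le\frac1{16}\sum_k(k+1)2^{-k}=\frac14$, which
proves the claim.

Give the packing $\mathcal F$ the positive mass
$\lambda(\mathcal F)Z(J\setminus\bigcup\mathcal F)$. By inclusion--exclusion,
the packings that contain $\mathcal F$ have total mass $\lambda(\mathcal F)$.
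Taking $\mathcal F=\emptyset$ shows that this is a probability distribution.
\end{proof}

\subsection{Reduction to a product measure}
Order $W$, and put $\La_v=\La\cup\{u\in W:u<v\}$. Write $x$ for the
configuration on $\La$ and $y$ for that on $W$. The law we must sample is
$\prod_{v\in W}p_v^{\La_v}(x,y)$.

Since $W$ is sparse, $p_v^{\La_v,t}$ depends only on $y_v$ and on the
coordinates of $x$ within distance $t$ of $v$. Denote it by
$\pi_v(y_v\mid x)$, and let $\pi=\bigotimes_{v\in W}\pi_v(\cdot\mid x)$. By
Lemma~\ref{lem:basic}(c), $\pi_v$ and $p_v^{\La_v}$ vanish together, and
$\pi_v\ge b_0$ elsewhere.

Apply Theorem~\ref{thm:expand} to $p_v^{\La_v}-\pi_v$, and substitute $o$ for
all coordinates outside $\La_v\cup\{v\}$ in the terms $f_T$. Define
\[
\tilde f_T(x,y)=\frac{f_T(x,y)}{\pi_v(y_v\mid x)}
-\sum_{c:\,\pi_v(c\mid x)>0}f_T(x,y^{v\gets c})
\]
where $\pi_v(y_v\mid x)>0$, and $\tilde f_T=0$ elsewhere. Then $\tilde f_T$
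has $\pi_v$-mean zero in $y_v$. Since $q\le1/b_0$, we have
\begin{equation}\label{eq:ftilde}
p_v^{\La_v}=\pi_v\Bigl(1+\sum_T\tilde f_T\Bigr),\qquad
\Vert\tilde f_T\Vert_\infty\le\delta K(T).
\end{equation}

\subsection{Lanes and junctions}
Between each pair of sites $u,w$ place $\lceil K_{uw}/\omega\rceil$ parallel
\emph{lanes}. Give each site $u$ a \emph{terminal} $\tau_u$. Lanes and
terminals are called \emph{nodes}. The \emph{junction} $J_u$ consists of
$\tau_u$ and the lanes with an end at $u$. Then
$|J_u|\le1+2\kappa/\omega\le M$, and every node lies in one or two junctions.
Two nodes, possibly equal, are adjacent if they lie in a common junction. Each
node is adjacent to at most $2M$ nodes.

\begin{lem}\label{lem:lift}
For $v\in W$ we have $p_v^{\La_v}=\pi_v(1+\sum_Tg_T)$, where $T$ runs over the
tree-walks of nodes from $\tau_v$, and:
\begin{itemize}
\item[(a)] $\nrm{g_T}_\infty\le\delta(4\omega)^{|T|}$;
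\item[(b)] $g_T$ has $\pi_v$-mean zero in $y_v$;
\item[(c)] $g_T$ depends on $y_u$ only if $u\le v$ and $T$ visits $\tau_u$;
\item[(d)] $g_T$ depends on $x_j$ only if $T$ meets a junction $J_u$ with
$\dist(u,j)\le t$.
\end{itemize}
\end{lem}
\begin{proof}
Let $T$ be a tree-walk in $V$ from $v$, with $k$ edges. A \emph{lift} of $T$
is a choice of a lane for each of its edges. We regard it as a tree-walk of
nodes, by sending the root to $\tau_v$ and every other vertex to the lane from
its parent. The lift determines $T$, and a vertex located at $w$ is sent into
$J_w$. There are at least $K(T)/\omega^k$ lifts. Divide $\tilde f_T$ equally
among them. By (\ref{eq:ftilde}), each share has norm at most
$\delta\omega^k$.

Let $W(T)$ be the set of sites of $W$ within distance $\ell$ of the range of
$T$. The contour walk around $T$ takes $2k$ steps of length at most $R$. It
must travel at least $t-2\ell$ between the $\ell$-neighborhoods of two sites
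of $W$. Hence
\[
|W(T)|-1\le 2kR/(t-2\ell).
\]
For each $u\in W(T)\setminus\{v\}$, attach to the lift a path of at most
$\ell+1$ new edges. This path follows lanes along a shortest route from the
range of $T$ to $u$, and ends at $\tau_u$. If the extended walk has $k'$
edges, then (\ref{eq:t}) gives $\omega^k\le2^k\omega^{k'}\le(2\omega)^{k'}$.

A given walk with $k'$ edges arises in this way from at most $2^{k'}$ lifts,
since a lift is specified by a subset of its edges. Attach to the walk the sum
of their shares. This gives (a). Properties (b)--(d) hold for every share by
construction.
\end{proof}

\subsection{Polymers}
A \emph{cluster} is a nonempty family $C=(T_v)_{v\in A}$, with $A\subset W$
and $T_v$ a tree-walk from $\tau_v$, whose ranges have a connected
intersection graph. Its range is the union of these ranges. Put
$g_C=\prod_{v\in A}g_{T_v}$. This function has $\pi$-mean zero, as one sees by
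integrating first over $y_v$ for the largest $v\in A$.

The density that we must produce with respect to $\pi$ is
\begin{equation}\label{eq:clusters}
\rho=\prod_{v\in W}\Bigl(1+\sum_{T\text{ from }\tau_v}g_T\Bigr)
=\sum_{\mathcal C}\prod_{C\in\mathcal C}g_C,
\end{equation}
where $\mathcal C$ runs over sets of clusters with pairwise disjoint ranges.
The sums converge absolutely, because at most $(8M)^k$ tree-walks with $k$
edges start from a given node and $32M\omega<1$.

We now simplify each cluster in three steps, none of which changes its range.
All choices are made by fixed rules that do not involve $x$ or $y$.

\medskip\noindent\emph{Gluing.}
List the $m$ walks of $C$ so that each one after the first meets an earlier
one. Re-root each later walk at a vertex where this happens, keeping the
cyclic order of the edges around every vertex. Join the new root by a new edge
to an earlier vertex located at the same node. We obtain a single tree-walk,
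with $k$ edges, say, of which $m-1$ are new. Since $\delta\le\omega$, we have
$\nrm{g_C}_\infty\le\delta(4\omega)^k$.

To recover $C$, it is enough to specify the new edges and the original root
corner of each piece. A piece with $k_i$ edges has $\max(1,2k_i)\le2^{k_i}$
corners. So at most $4^k$ clusters produce a given walk, and their norms add
up to at most $\delta(16\omega)^k$.

\medskip\noindent\emph{Removing repetitions.}
Traverse the glued walk in depth-first order. Whenever a non-root vertex
visits a node for the first time, make that node the next child of the node
occupied by the parent vertex. This yields a plane tree on the range, which we
call the \emph{skeleton}.

Fix a skeleton with $s$ edges. A walk with $k$ edges and this skeleton is
determined by its shape, the set of vertices at which first visits occur, and
the locations of the other $k-s$ non-root vertices. Indeed, each first visit
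goes to the next unused child in the skeleton. So there are at most
$4^k2^k(2M)^{k-s}$ such walks. The clusters with this skeleton therefore have
total norm at most
\[
\delta\sum_{k\ge s}8^k(2M)^{k-s}(16\omega)^k
=\delta(128\omega)^s\sum_{i\ge0}(768\kappa)^i\le2\delta(128\omega)^s .
\]

\medskip\noindent\emph{Cutting into tiles.}
Assign each edge of the skeleton to one junction that contains both its ends.
For each site $u$, the skeleton nodes in $J_u$ and the edges assigned to $J_u$
form a forest. Its components, including isolated nodes, are tiles in $J_u$.
The collection $\gamma$ of all these tiles, each labelled by its site $u$, is
the \emph{polymer} of $C$. It has the following property:
\begin{equation}\label{eq:closed}
\text{if a node of $\gamma$ lies in $J_u$, then exactly one tile of $\gamma$
at $u$ contains it.}
\end{equation}
The polymer determines the skeleton up to the interleaving of two ordered
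lists of children at each node. So it comes from at most $2^s$ skeletons,
where $s+1$ is its number of nodes.

\medskip
Let $z_\gamma$ be the sum of $g_C$ over the clusters with polymer $\gamma$. We
have shown that
\begin{equation}\label{eq:polymers}
\rho=\sum_{\Gamma}\prod_{\gamma\in\Gamma}z_\gamma,\qquad
\nrm{z_\gamma}_\infty\le2\delta(256\omega)^s,
\end{equation}
where $\Gamma$ runs over sets of pairwise node-disjoint polymers.

The tiles of $\gamma$ have $s$ edges and at most $2(s+1)$ vertices in total,
so there are at most $s+2$ of them. Hence
$\lambda(\gamma)\ge2^{-8}(2^8M)^{-s}$. Put $h_\gamma=z_\gamma/\lambda(\gamma)$.
Since $2^{16}M\omega=3/8$ and $\delta\le2^{-10}$,
\begin{equation}\label{eq:hsmall}
\nrm{h_\gamma}_\infty\le2^9\delta\,(2^{16}M\omega)^s\le2^{-s-1}
\le\frac1{2(s+1)} .
\end{equation}
The function $h_\gamma$ has $\pi$-mean zero. It depends on $y$ only through
the nonempty set
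\[
W_\gamma=\{v\in W:\tau_v\text{ is a node of }\gamma\},
\]
which has at most $s+1$ elements.

\subsection{The sampler}
\begin{proof}[Proof of Theorem~\ref{thm:round}]
Split each input $\xi_u$ into three independent uniform variables, and proceed
as follows.
\begin{enumerate}
\item At every site $u$, use the first variable to draw the random packing of
$J_u$ given by Lemma~\ref{lem:shearer}. Call a polymer \emph{selected} if all
its tiles have been drawn.
\item At every $v\in W$, use the second variable to draw $Y^0_v$ from
$\pi_v(\cdot\mid x)$.
\item For every selected $\gamma$, apply to $Y^0_{W_\gamma}$ the kernel of
Lemma~\ref{lem:onesite} with $h=h_\gamma(x,\cdot)$, as (\ref{eq:hsmall})
permits. Use the third variable at the least site of $W_\gamma$.
\end{enumerate}
Let $F(x,\xi)$ be the resulting configuration.

\medskip\noindent\emph{Selected polymers are disjoint.}
Suppose that two selected polymers share a node. The tiles drawn at a junction
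are disjoint, so by (\ref{eq:closed}) every tile of either polymer through
that node belongs to both. All nodes of such a tile are then shared as well.
Since skeletons are connected, the two polymers coincide. In particular,
step~3 acts on disjoint sets of sites.

\medskip\noindent\emph{The law is correct.}
Given the packings, the output has density
$\prod_{\gamma\text{ selected}}(1+h_\gamma)$ with respect to $\pi$. Let
$\Gamma$ be a set of polymers. If two of them share a node, they are never
both selected. Otherwise their tiles form a packing at every junction, and by
Lemma~\ref{lem:shearer} and independence they are all selected with
probability $\prod_{\gamma\in\Gamma}\lambda(\gamma)$. Expanding the product
and using (\ref{eq:polymers}),
\[
\E\prod_{\gamma\text{ selected}}(1+h_\gamma)
=\sum_{\Gamma\text{ disjoint}}\ \prod_{\gamma\in\Gamma}
\lambda(\gamma)h_\gamma=\rho .
\]

\medskip\noindent\emph{The map is Lipschitz.}
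Change one input $\xi_u$. Then $Y^0$ can change only at $u$. A polymer with no
node in $J_u$ keeps its status and, if selected, performs the same correction.
At most $M$ selected polymers meet $J_u$ before the change, and at most $M$
after it. Each of them alters at most one coordinate of $Y^0$. So the output
changes in at most $2M+1$ places.

Now change one coordinate $x_j$. The packings do not change, and $Y^0$ changes
only within distance $t$ of $j$. By Lemma~\ref{lem:lift}(d), a selected
polymer performs the same correction unless it meets a junction $J_u$ with
$\dist(u,j)\le t$. There are at most $MN_t$ such polymers. So the output
changes in at most $N_t+2MN_t$ places.
\end{proof}

\begin{rem}
The lanes are what allow us to assume only that influences are summable. If a
junction could serve only one path at a time, it would have to guess both the
entrance and the exit of that path, at a cost of order $M^{-2}$. A packing
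serves many paths at once. The cost is then of order $M^{-1}$, which matches
the weight $\omega$ of one step.
\end{rem}

\section{Main result: order-free mixing implies Lipschitz
representability}\label{sec:main}

\begin{thm}\label{thm:main}
For all $D,q,b,H$ there is a constant $L=L(D,q,b,H)$ such that every
permissive spin system with parameters $(D,q,b)$ and $H_*\le H$ is
$L$-representable. In particular, its Gibbs measure is the image of Lebesgue
measure on $[0,1]^n$ under a map that is $L$-Lipschitz for the Hamming
metrics.
\end{thm}
\begin{proof}
Fix $\La$. By greedy coloring, partition $V\setminus\La$ into sets
$W_1,\dots,W_{N_t}$, each with pairwise distances greater than $t$. Split
every input into $N_t$ independent uniform variables. In round $i$, use the
$i$th variables and Theorem~\ref{thm:round} to sample $W_i$, given the
configuration on $\La\cup W_1\cup\dots\cup W_{i-1}$. By
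Lemma~\ref{lem:basic}(a), the final configuration has law $\P^{\La,x}$.

Run this procedure on $(x,\xi)$ and on $(x',\xi')$. Let $e_i$ be
$\dH(\xi,\xi')$ plus the number of disagreements on
$\La\cup W_1\cup\dots\cup W_i$. Then $e_i\le(1+L_0)e_{i-1}$. Hence
(\ref{eq:rep}) holds with $L=(1+L_0)^{N_t}$.
\end{proof}

We say that a family of graphs has \emph{subexponential growth} if its balls
of radius $r$ have at most $e^{o(r)}$ sites, uniformly over the family.
Subgraphs of $\ZZ^d$ are the basic example.

\begin{thm}\label{thm:iff}
Consider a family of permissive spin systems with common parameters $(D,q,b)$,
on graphs of subexponential growth. The following are equivalent, all
constants being uniform over the family.
\begin{itemize}
\item[(a)] $H_*$ is bounded.
\item[(b)] The systems are $L$-representable for some $L$.
\item[(c)] There is a $C$ such that $|\E^{\La,x}f-\E^{\La,x'}f|\le C$ for all
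$\La$, all $x,x'\in\X^\La$ that differ at one site, and all real $1$-Lipschitz
$f$.
\item[(d)] There are $C,c>0$ such that $\eta_{uv}\le Ce^{-c\dist(u,v)}$.
\end{itemize}
\end{thm}
\begin{rem}
For positive weights, (c) says that the martingale differences $\hat V_i$ of
\cite{k06} are bounded in every enumeration. Condition (d) is a form of strong
spatial mixing. The equivalence of (a), (c) and (d) is of a kind familiar
since Dobrushin and Shlosman \cite{ds}; the new item is (b).
\end{rem}
\begin{proof}
Theorem~\ref{thm:main} gives (a)$\Rightarrow$(b). Using the same $\xi$ for $x$
and $x'$ gives (b)$\Rightarrow$(c). The growth assumption gives
(d)$\Rightarrow$(a).

Assume (c), and let $m$ be a positive integer with $m\ge2C$. For $s\ge0$, let
$\alpha(s)$ be the largest $\eta_{uv}$ with $\dist(u,v)>s$, or $0$ if there is
no such pair. Suppose that $x,x'\in\X^\La$ differ only at $u$, and that $v$ is
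free with $\dist(u,v)>s+m$. By Kantorovich duality, $\P^{\La,x}$ and
$\P^{\La,x'}$ have a coupling with at most $C$ expected disagreements. So for
some $1\le r\le m$, the set $\Sigma$ of free sites at distance $r$ from $u$
carries at most $1/2$ expected disagreements.

Given the spins on $\Sigma$, the law of $X_v$ does not depend on $x_u$.
Changing one spin on $\Sigma$ moves this law by at most $\alpha(s)$ in total
variation. Hence $\alpha(s+m)\le\alpha(s)/2$. As $\alpha(0)\le1$, this proves
(d).
\end{proof}

\section{Applications}\label{sec:app}
\subsection{The Ising model up to the critical point}
Let $\X=\{-1,1\}$ and
\[
\P(x)\propto\exp\Bigl(\sum_{\text{edges }uv}\beta_{uv}x_ux_v
+\sum_vh_vx_v\Bigr),\qquad|\beta_{uv}|\le\beta,\quad|h_v|\le h .
\]
This is a spin system with $b=e^{-2\max(\beta,h)}$. Write
$\langle\cdot\rangle_g$ for expectation with the same couplings and with
external field $g$. When the couplings are nonnegative, let
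$\chi=\max_u\sum_v\langle x_ux_v\rangle_0$ be the zero-field susceptibility.

\begin{thm}\label{thm:ising}
On a graph of degree at most $D$, this model is $L$-representable
\begin{itemize}
\item[(a)] with $L=L(D,\beta,h)$, if $(D-1)\tanh\beta<1$;
\item[(b)] with $L=L(D,\beta,h,\chi_0)$, if all $\beta_{uv}\ge0$ and
$\chi\le\chi_0$.
\end{itemize}
\end{thm}
\begin{proof}
In both cases it suffices to bound $H_*$.

(a) We use the recursion of Weitz \cite{weitz}. Let $\theta=\tanh\beta$, and
let $\phi_v$ be the log-odds of $X_v$ under $\P^{\La,x}$. Delete $v$, and
reverse the fields that it induces on its free neighbors one at a time. This
gives
\[
\phi_v=2h_v+\sum_{u\sim v,\ u\in\La}2\beta_{uv}x_u
+\sum_{u\sim v,\ u\notin\La}
\log\frac{e^{\phi'_u+\beta_{uv}}+e^{-\beta_{uv}}}
{e^{\phi'_u-\beta_{uv}}+e^{\beta_{uv}}}.
\]
Here $\phi_u'$ is the log-odds of $X_u$ in an Ising model on the graph without
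$v$, with the same boundary condition and with fields that do not depend on
$x$. Each logarithm is $\theta$-Lipschitz in $\phi'_u$.

By induction on the number of free sites, reversing $x_j$ changes $\phi_v$ by
at most $4\beta\sum\theta^{k-1}$. The sum is over self-avoiding paths from $v$
to $j$, and $k$ is the length of the path. A probability is a
$\frac14$-Lipschitz function of its log-odds, so
$I_{jv}\le\beta\sum\theta^{k-1}$. Therefore
$H_*\le\beta D/(1-(D-1)\theta)$.

(b) Ding, Song and Sun \cite{dss} proved that, for nonnegative couplings, any
field $g$ and any nonnegative field $g'$,
\[
\langle x_v\rangle_{g+g'}-\langle x_v\rangle_{g-g'}\le
\langle x_v\rangle_{g'}-\langle x_v\rangle_{-g'} .
\]
Let $g'$ be supported at $u$ and tend to infinity. Let $g$ equal the given
field at the free sites and tend to $\pm\infty$ on $\La\setminus\{u\}$. We
obtain $\eta_{uv}\le\langle x_ux_v\rangle_0$, and hence $H_*\le\chi$.
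\end{proof}

In the following cases, concentration holds exactly when it is inherited from
a product measure.

\begin{thm}\label{thm:sharp}
Consider the Ising model with zero field and all couplings equal to $\beta>0$.
For each family below, being a normal L\'evy family and consisting of
$L$-images with a common $L$ are both equivalent to the stated condition.
\begin{itemize}
\item[(a)] The boxes $\{1,\dots,N\}^d$ with free boundary, for fixed $d\ge2$:
\ $\beta<\beta_c(d)$.
\item[(b)] All graphs of degree at most $D$, for fixed $D\ge3$:
\ $(D-1)\tanh\beta<1$.
\item[(c)] Any family of vertex-transitive graphs of bounded degree:
\ $\sup\chi<\infty$.
\end{itemize}
\end{thm}
\begin{proof}
By (\ref{eq:chain}), it is enough to show that each condition implies
representability, and that its failure makes
\[
\frac1n\Var\Bigl(\sum_vX_v\Bigr)=\frac1n\sum_{u,v}\langle x_ux_v\rangle_0
\]
unbounded. In (c) this quantity equals $\chi$, and Theorem~\ref{thm:ising}(b)
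supplies the other direction.

For (a), Griffiths' inequalities show that the correlations in boxes are
nonnegative and increase to those of the free state on $\ZZ^d$. The
susceptibility of that state is finite for $\beta<\beta_c$ \cite{abf}, so
Theorem~\ref{thm:ising}(b) applies. It is infinite for $\beta\ge\beta_c$
\cite{simon}, and then the normalized variance tends to infinity.

For (b), sufficiency is Theorem~\ref{thm:ising}(a). Conversely, Griffiths'
inequalities give $\langle x_ux_v\rangle_0\ge(\tanh\beta)^{\dist(u,v)}$. On a
$D$-regular graph of girth greater than $2m$, the normalized variance is thus
at least $\sum_{r=1}^m((D-1)\tanh\beta)^r$. Such graphs exist for every $m$.
\end{proof}

\subsection{Markov and hidden Markov measures}
Consider a Markov chain on $\X$, not necessarily homogeneous, whose initial
and transition probabilities are all at least $b$. It is a spin system on a
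path. Under $\P^{\La,x}$, each interval of free sites is a Markov chain in
either direction. Its transition probabilities are proportional to
$\psi(a,c)w(c)$, with $b\le\psi\le1$ and $w>0$, so they are at least
$b\,w(c)/\sum_{c'}w(c')$. Hence $\eta_{uv}\le(1-b)^{|u-v|}$ and $H_*\le2/b$.
The chain is therefore an $L$-image, with $L$ depending only on $q$ and $b$.

Each observation of a hidden Markov process is a function of one hidden state
and one fresh uniform variable. So a hidden Markov measure over such a chain
is an $(L+1)$-image. Proposition~\ref{prop:counter} shows that the dependence
on $b$ cannot be replaced by a dependence on the contraction coefficient
alone.

\subsection{Dobrushin's condition}
Let $C_{uv}$ be defined as $\eta_{uv}$ is, but using only
$\La=V\setminus\{v\}$, and let $C_{vv}=0$. Suppose that the row and column
sums of $C$ are at most $\alpha<1$. Dobrushin's comparison theorem
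\cite[Theorem 8.20]{georgii} gives $\eta_{uv}\le\sum_{k\ge1}(C^k)_{uv}$. Thus
$H_*\le2\alpha/(1-\alpha)$, and Theorem~\ref{thm:main} applies. For example,
proper colorings have $C_{uv}\le1/(q-D)$ for neighbors. So a uniformly random
proper coloring with $q>2D$ colors is an $L(D,q)$-image.

\section{Discussion}\label{sec:disc}
For the spin systems considered here, mixing yields more than a deviation
inequality. The measure is a Lipschitz function of independent variables, and
its concentration is an instance of McDiarmid's inequality. Moreover, all
boundary conditions on a given set can be coupled at once, so that two of them
that differ in $k$ places always produce samples that differ in at most $Lk$
places.

The constant $L$ is very large, and we have not tried to reduce it. For tail
bounds on real functions, the martingale method remains far more efficient.

Two questions are left open. On graphs of exponential growth, condition (c) of
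Theorem~\ref{thm:iff} is still necessary for representability and condition
(a) is still sufficient, but we do not know whether (c) suffices. The
hard-core model near its uniqueness threshold is a natural test case. We also
do not know to what extent the bounded degree and the Markov property can be
dispensed with.

\end{document}
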